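\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title[Which L\'evy processes characterize UMD?]{Which symmetric L\'evy
processes characterize UMD?\\ Heavy-tailed decoupling in noncommutative
$L^1$-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L$ be a nonzero symmetric real-valued L\'evy process. We prove that the
tail decoupling inequality for integrals with respect to $L$ characterizes the
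UMD property if and only if the normal law is a weak limit of rescaled marginals
of $L$ (of small-time marginals, if the time horizon is finite). For every other
$L$ the inequality holds, in both directions, in $L^1$, in the trace class, and
in the predual of every von Neumann algebra. We also determine the processes $L$
for which it holds in all Banach spaces. For symmetric $\alpha$-stable noise with
$1<\alpha<2$ we obtain decoupling of first moments in these preduals with a
constant of optimal order $(2-\alpha)^{-1}$, and an explicit dimension-free It\^o
isomorphism for the trace norm.
\end{abstract}
\maketitle

\section{Introduction}

Two-sided estimates for vector-valued stochastic integrals are usually proved by
decoupling, and two-sided decoupling is tied to the UMD property. A Banach space
$V$ has this property if $V$-valued martingale differences are unconditional in
$L^2(\Omega;V)$; see \cite{Bur81,HNVW}. Garling \cite{Gar86} and McConnell
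\cite{McC89} showed that UMD is exactly what is needed to decouple Brownian
integrals and tangent martingale differences, respectively. The It\^o isomorphisms
of van Neerven, Veraar and Weis \cite{NVW} and of Dirksen \cite{Dir14} rest on such
inequalities.

With heavy-tailed integrators in view, Bod\'o and Yaroslavtsev \cite{BY} recently
gave a version without moments. For any $p\in(0,\infty)$, a Banach space $V$ is
UMD if and only if
\begin{equation}\label{eq:tail}
\P(N^*>t)\le C\Bigl(\frac{s^p}{t^p}+\P(M^*>s)\Bigr),\qquad s,t>0,
\end{equation}
for all $V$-valued tangent conditionally symmetric processes $M$ and $N$, where
$M^*=\sup_t\|M_t\|$. Their proofs show that it suffices to test
\eqref{eq:tail} on Brownian integrals, or on integrals with respect to a
symmetrized Poisson process. They do not decide whether UMD is needed for the
heavy-tailed noises which motivate \eqref{eq:tail}.

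Here we decide this for every nonzero symmetric real-valued L\'evy process $L$.
Consider \eqref{eq:tail} only for $M=\int\phi\ud L'$ and $N=\int\phi\ud L''$, where
$L'$ and $L''$ are copies of $L$ in a common filtration and $\phi$ is an elementary
predictable process. Let $\Pi$ be the L\'evy measure of $L$. On the time interval
$\mathbb R_+$ the answer depends on the two conditions
\begin{equation}\label{eq:cond}
L\text{ has no Gaussian part}\quad\text{and}\quad
\sup_{r>0}\frac{\int_{|y|\le r}|y|^q\,\Pi(\dd y)}{r^q\,\Pi(|y|>r)}<\infty
\qquad(q=1,2).
\end{equation}
Theorem \ref{thm:noise}, which also covers finite horizons, states the following.
\begin{itemize}
\item If \eqref{eq:cond} fails for $q=2$, then \eqref{eq:tail} holds exactly in the
UMD spaces. This happens if and only if the normal law is a weak limit of
rescaled marginals of $L$.
\item If \eqref{eq:cond} holds for $q=2$, then \eqref{eq:tail} holds also in the
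predual of every von Neumann algebra, in particular in $L^1$ and in the trace
class.
\item The estimate \eqref{eq:tail} holds in all Banach spaces if and only if
\eqref{eq:cond} holds for $q=1$.
\end{itemize}

The second statement is the main one. We prove it for all purely discontinuous
conditionally symmetric processes whose compensator satisfies an analogue of
\eqref{eq:cond}, with exponential decay in $t/s$ (Theorem \ref{thm:goodlambda}).
This includes integrals with respect to symmetric stable random measures.

For symmetric $\alpha$-stable $L$ with $1<\alpha<2$ one can also dispense with
maximal functions. For elementary integrands on a bounded time interval, with
values in any von Neumann predual, we show that
\begin{equation}\label{eq:introL1}
\E\Bigl\|\int\phi\ud L''\Bigr\|\le\frac{1600}{2-\alpha}\,
\E\Bigl\|\int\phi\ud L'\Bigr\|,
\end{equation}
and that the order of the constant is optimal. For Brownian motion such an
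inequality fails even on the real line. If $\phi$ takes values in the Hermitian
$n\times n$ matrices, we obtain the It\^o isomorphism
\begin{equation}\label{eq:introIto}
\E\tr\Bigl|\int\phi\ud L\Bigr|\eqsim_\alpha
\E\inf_{\substack{a\ge0\\ \tr a=1}}\Bigl(\int_0^\infty\!\!\int_0^\infty
\tr\bigl|(a+\lambda)^{-\frac12}\phi_t(a+\lambda)^{-\frac12}\bigr|^\alpha
\ud\lambda\ud t\Bigr)^{\frac1\alpha}
\end{equation}
with constants independent of $n$ (Theorem \ref{thm:stable}).

Let us compare this with earlier work. Two-sided bounds for maximal functions of
stable integrals go back to Gin\'e and Marcus \cite{GM83} and Rosi\'nski and
Woyczy\'nski \cite{RW86}; see \cite{BR22} for Hilbert spaces. The truncation
argument behind them needs only martingale type larger than $\alpha$, so it is not
surprising that stable noise can do without UMD in some spaces. For $\alpha\ge1$,
however, it gives nothing in $L^1$ or in the trace class. The results of
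\cite{Dir14} cover noncommutative $L^q$-spaces only for $1<q<\infty$. Cox and
Veraar \cite{CV11} proved that commutative $L^1$-spaces satisfy one of the two
decoupling inequalities, and Cox and Geiss \cite{CG21} studied decoupling for
restricted classes of conditional laws. For general noise the other inequality
is false in $L^1$. Another restricted form of unconditionality, the analytic UMD
property, holds in $L^1$ but fails in the trace class by a theorem of Haagerup
and Pisier \cite{HP89}. Heavy-tailed noise thus behaves differently from analytic
martingales.

The proof follows Burkholder's method of special functions. A Brownian integral
can move for a long time inside a flat face of the trace norm, so that the
expected norm does not grow. Heavy-tailed noise which makes jumps $h$ also makes
jumps $uh$, $u>1$, often enough to leave the face. We construct a seminorm on
$V\times V$ whose second differences are dominated by those of the trace norm,
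averaged over these longer jumps (Theorem \ref{thm:U}).

\section{Heavy-tailed conditionally symmetric processes}

Banach spaces are regarded as real. Filtrations satisfy the usual conditions.
The processes $M,N,X,Y$ below are adapted, c\`adl\`ag, separably valued, and start
at $0$. We write $\nu^M$ for the compensator of the jump measure of $M$ (see
\cite{JS}). Subscripts of $\lesssim$ and $\eqsim$ indicate what the constants
depend on.

As in \cite{BY}, $M$ is {\em purely discontinuous and conditionally symmetric} if
$\nu^M$ is invariant under $x\mapsto-x$ and
\begin{equation}\label{eq:Mn}
M^n_t:=\sum_{v\le t}\Delta M_v\one_{\|\Delta M_v\|\ge1/n}\longrightarrow M_t
\end{equation}
uniformly on compact intervals in probability. (The additional removal in
\cite{BY} of the jumps larger than $n$ does not affect this convergence.) Two such
processes are {\em tangent} if $\nu^M=\nu^N$.

Call a Borel function $F:V\to[0,\infty)$ {\em radially increasing} if it is even,
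$F(0)=0$, and $u\mapsto F(ux)$ is nondecreasing on $\mathbb R_+$ for each $x$. For
$q\in\{1,2\}$ put
\[
A_qF(x):=\int_1^\infty F(ux)\,\frac{q\ud u}{u^{q+1}},\qquad\text{so that}\qquad
A_q\one_{\|\cdot\|>r}(x)=\Bigl(1\wedge\frac{\|x\|}{r}\Bigr)^q .
\]

\begin{definition}
Let $\Lambda\ge1$. A purely discontinuous conditionally symmetric process $M$ is
{\em $(q,\Lambda)$-heavy-tailed} if, for every predictable
$F:\mathbb R_+\times\Omega\times V\to[0,1]$ which is radially increasing in the
last variable,
\begin{equation}\label{eq:heavy}
\int_{\mathbb R_+\times V}A_qF\ud\nu^M\le
\Lambda\Bigl(1+\int_{\mathbb R_+\times V}F\ud\nu^M\Bigr)\quad\text{a.s.}
\end{equation}
\end{definition}

The property passes to $M^n$ stopped at any stopping time $\tau$. To see this,
apply \eqref{eq:heavy} to $F\one_{[0,\tau]}\one_{\|x\|\ge1/n}$ and use
\begin{equation}\label{eq:trunc}
\one_{\|\cdot\|\ge1/n}\,A_qF\le A_q\bigl(F\one_{\|\cdot\|\ge1/n}\bigr).
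\end{equation}

\begin{remark}\label{rem:stable}
Suppose that $\nu^M(\dd t,\dd x)=\kappa_t(\dd x)\ud t$ with
$\kappa_t(uB)=u^{-\alpha}\kappa_t(B)$ for $u>0$, as is the case for integrals with
respect to a symmetric $\alpha$-stable random measure which is homogeneous in
time. If $\alpha<q$, then $\int A_qF\ud\kappa_t=\frac q{q-\alpha}\int F\ud\kappa_t$
for all $F\ge0$. Hence $M$ is $(q,\frac q{q-\alpha})$-heavy-tailed.
\end{remark}

Now let $L$ be a nonzero symmetric real-valued L\'evy process with Gaussian
variance $\gamma\ge0$ and L\'evy measure $\Pi$, and let $T\in(0,\infty]$. Put
$\overline\Pi(r):=\Pi(|y|>r)$,
\[
H_2(r):=\frac{\gamma}{r^2}+\int\Bigl(1\wedge\frac{y^2}{r^2}\Bigr)\Pi(\dd y),\qquad
H_1(r):=\begin{cases}\int\bigl(1\wedge\frac{|y|}{r}\bigr)\Pi(\dd y),&\gamma=0,\\
\infty,&\gamma>0,\end{cases}
\]
and, with $1/\infty=0$ and $c/0=\infty$ for $c>0$,
\[
\Lambda_q=\Lambda_q(L,T):=\sup_{r>0}\frac{H_q(r)}{\overline\Pi(r)+1/T}.
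\]
Clearly $\Lambda_2\le\Lambda_1$. Since $r^2\overline\Pi(r)\to0$ as $r\to0$,
finiteness of $\Lambda_2$ forces $\gamma=0$. For $T=\infty$, finiteness of
$\Lambda_q$ is condition \eqref{eq:cond}.

An integrand $\phi$ is {\em elementary} if it is bounded, predictable, takes values
in a finite-dimensional subspace of $V$, and vanishes after a finite stopping time
not exceeding $T$. We write $\phi\cdot L$ for the integral process.

\begin{lemma}\label{lem:levy}
If $\Lambda_q<\infty$ and $\phi$ is elementary, then $\phi\cdot L$ is
$(q,\Lambda_q\vee1)$-heavy-tailed.
\end{lemma}

\begin{proof}
The compensator is the image of $\dd t\,\Pi(\dd y)$ under $y\mapsto y\phi_t$,
restricted to $V\setminus\{0\}$. Fix $(t,\omega)$ and let
$f(y)=F(t,\omega,y\phi_t)$. It suffices to prove
\[
\int A_qf\ud\Pi\le(\Lambda_q\vee1)\Bigl(\frac1T+\int f\ud\Pi\Bigr)
\]
and integrate over $t\le T$. As $f=\int_0^1\one_{f>\theta}\ud\theta$, we may assume
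that $f$ is the indicator of $\varnothing$, of $\{y\neq0\}$, of $\{|y|>r\}$, or of
$\{|y|\ge r\}$ with $r>0$. In the first two cases $A_qf=f$. In the last two the
left-hand side equals $H_q(r)$.
\end{proof}

\section{A Burkholder function for the trace norm}

For a convex function $f$ write $\delta f(z;w):=\frac12(f(z+w)+f(z-w))-f(z)$. On a
normed space define
\[
D(x,h):=\tfrac12\bigl(\|x+h\|+\|x-h\|\bigr)-\|x\|,\qquad
K(x,h):=\int_1^\infty D(x,uh)\,\frac{2\ud u}{u^3}.
\]
The function $D(x,\cdot)$ is radially increasing, $D(x,h)\le\|h\|$, and $D\le K$.

\begin{theorem}\label{thm:U}
Let $V$ be the predual of a von Neumann algebra. There is a seminorm $U$ on
$V\times V$ such that $\|y\|\le U(x,y)\le3(\|x\|+\|y\|)$ and
\begin{equation}\label{eq:U}
\delta U\bigl((x,y);(h,k)\bigr)\le200\bigl(K(x,h)+K(x,k)\bigr),
\qquad x,y,h,k\in V.
\end{equation}
\end{theorem}

What matters is that the right-hand side of \eqref{eq:U} does not involve $y$.

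Until the last step of the proof, $\cA$ is a von Neumann algebra with a faithful
normal finite trace $\tr$, and $\cS$ is its self-adjoint part with the norm
$\|z\|=\tr|z|$. Readers interested in the trace class may take $\cA$ to be a matrix
algebra. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$-norm and the
operator norm, and $z=z_+-z_-$ for the Jordan decomposition.

Since $\tr z_-=\max\{-\tr(ez):0\le e\le1\}$, the function $z\mapsto\tr z_-$ is
sublinear and nonincreasing. In particular
$\tr(czc)_-\le\tr(cz_-c)\le\|c\|_\infty^2\tr z_-$ for $c\in\cS$. For $a,h\in\cS$ put
\begin{gather*}
J(a,h):=\tr(a+h)_-+\tr(a-h)_-=\tfrac12\bigl(\|a+h\|+\|a-h\|\bigr)-\tr a,\\
G(a,h):=\int_0^\infty J(a,uh)\,\frac{2u\ud u}{(1+u^2)^2},\qquad
B(a,h):=\int_0^\infty J(a,uh)\,\frac{2\ud u}{u^3}\in[0,\infty].
\end{gather*}
All three functions are even in $h$ and nonincreasing in $a$, and $J$ and $G$ are
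jointly sublinear. The weight in $G$ is a probability density with mean $\pi/2$.
Hence
\begin{equation}\label{eq:Gprop}
G(a,h)\ge\tfrac\pi2\|h\|-\tr a,\qquad G(0,h)=\tfrac\pi2\|h\|,\qquad
G(-b,0)=2\tr b\quad(b\ge0).
\end{equation}
For $a\ge0$, $\theta>0$ and $c\in\cS$ we also have
\begin{equation}\label{eq:Bprop}
\begin{gathered}
J(a,h)\le B(a,h),\qquad B(cac,chc)\le\|c\|_\infty^2B(a,h),\\
B(a,\theta h)=\theta^2B(a,h),\qquad B(\theta a,h)=\theta^{-1}B(a,h).
\end{gathered}
\end{equation}

The first lemma identifies $B$ with the Kubo--Mori metric. It is a form of
Frenkel's integral formula \cite{Fre23}. For matrices, its proof by shifting and
counting eigenvalues can be found in \cite{YG26}.

\begin{lemma}\label{lem:shift}
Let $a\ge0$, $h\in\cS$, and $h_\lambda:=(a+\lambda)^{-1/2}h(a+\lambda)^{-1/2}$. Then
\begin{gather*}
B(a,h)=\int_0^\infty\|h_\lambda\|_2^2\ud\lambda,\qquad
G(a,h)=\int_0^\infty\tr\frac{h_\lambda^2}{1+h_\lambda^2}\ud\lambda,\\
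\int_0^\infty J(a,uh)\,\frac{\alpha\ud u}{u^{1+\alpha}}
=\int_0^\infty\tr|h_\lambda|^\alpha\ud\lambda\qquad(\alpha>0).
\end{gather*}
\end{lemma}

\begin{proof}
Let $n(z):=\tr\one_{(-\infty,0)}(z)$. Then $n(czc)=n(z)$ for invertible $c\in\cS$
(Sylvester's law of inertia). Indeed, if $e=\one_{(-\infty,0)}(czc)$, the projection
onto the closed range of $ce$ is equivalent to $e$, and its infimum with
$\one_{[0,\infty)}(z)$ is zero. So $n(czc)\le n(z)$, and equality follows by
symmetry. Consequently
\[
\tr(a\pm uh)_-=\int_0^\infty n(a+\lambda\pm uh)\ud\lambda
=\int_0^\infty n(1\pm uh_\lambda)\ud\lambda,
\]
that is, $J(a,uh)=\int_0^\infty\tr\one_{(1/u,\infty)}(|h_\lambda|)\ud\lambda$. Now
integrate in $u$ against the three weights.
\end{proof}

Next we bound the second differences of the norm from below, and those of $G$
from above.

\begin{lemma}\label{lem:curv}
For $x,h\in\cS$ one has $J(3|x|,h)\le2D(x,h)$.
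\end{lemma}

\begin{proof}
Let $S:=2\one_{[0,\infty)}(x)-1$, so that $Sx=xS=|x|$, and let
$e:=\one_{(-\infty,0)}(3|x|+h)$. The operators $S_\pm:=(1-e)S(1-e)\mp e$ are
self-adjoint contractions. Testing $\|x\pm h\|$ against $S_\pm$ gives
\[
D(x,h)\ge\tr\bigl((1-e)S(1-e)x\bigr)-\tr(eh)-\tr|x|
=-2\tr(e|x|)+\tr(Sexe)-\tr(eh).
\]
Since $|\tr(Sexe)|\le\|ex_+e\|+\|ex_-e\|=\tr(e|x|)$, we get
$D(x,h)\ge-\tr\bigl(e(3|x|+h)\bigr)=\tr(3|x|+h)_-$. Add the same inequality for $-h$.
\end{proof}

\begin{lemma}\label{lem:G}
For $a\ge0$ and $y,g,k\in\cS$ one has
$\delta G\bigl((a,y);(g,k)\bigr)\le12B(a,g)+4B(a,k)$.
\end{lemma}

\begin{proof}
Let $b:=(a+2g)_-+(a-2g)_-$ and $a':=a+b$. Then $\tr b=J(a,2g)\le4B(a,g)$. By
sublinearity, monotonicity and \eqref{eq:Gprop},
\begin{equation}\label{eq:Gshift}
\delta G\bigl((a,y);(g,k)\bigr)\le\delta G\bigl((a',y);(g,k)\bigr)+8B(a,g).
\end{equation}
Moreover $a'\ge\pm2g$, so $a'+tg\ge a'/2\ge a/2$ for $|t|\le1$. Write
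$A=a'+tg+\lambda$ and $R=(A+i(y+tk))^{-1}$. Lemma \ref{lem:shift} gives
\[
G(a'+tg,y+tk)=\int_0^\infty\varphi_\lambda(t)\ud\lambda,\qquad
\varphi_\lambda(t):=\operatorname{Re}\tr(1-AR).
\]
With $w=g+ik$ we have
$\varphi_\lambda''(t)=2\operatorname{Re}\tr(gRwR-ARwRwR)$. Let a tilde denote
multiplication by $A^{-1/2}$ on both sides. Then $R=A^{-1/2}CA^{-1/2}$, where
$C=(1+i(\tilde y+t\tilde k))^{-1}$ is a contraction. Therefore
\[
|\varphi_\lambda''(t)|\le2|\tr(\tilde gC\tilde wC)|+2|\tr(C\tilde wC\tilde wC)|
\le4\|\tilde w\|_2^2=4\bigl(\|\tilde g\|_2^2+\|\tilde k\|_2^2\bigr).
\]
By Lemma \ref{lem:shift} and \eqref{eq:Bprop},
\[
\int_0^\infty|\varphi_\lambda''(t)|\ud\lambda\le4\bigl(B(a'+tg,g)+B(a'+tg,k)\bigr)
\le8\bigl(B(a,g)+B(a,k)\bigr).
\]
Since $\delta\varphi_\lambda(0;1)=\frac12\int_{-1}^1(1-|t|)\varphi_\lambda''(t)\ud t$,
the first term on the right of \eqref{eq:Gshift} is at most $4(B(a,g)+B(a,k))$.
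\end{proof}

These lemmas suggest the candidate $\tr|x|+\frac14G(|x|,y)$. It is hard to work
with, because $x\mapsto|x|$ is neither operator convex nor Lipschitz in the trace
norm \cite{Dav88}. We minimize over all majorants of $x$ instead:
\begin{equation}\label{eq:U0}
U_0(x,y):=\inf\bigl\{\tr a+\tfrac14G(a,y):a\in\cS,\ -a\le x\le a\bigr\}.
\end{equation}
This function is even and sublinear, hence a seminorm. Every admissible $a$ is
positive and $a=|x|$ is admissible, so \eqref{eq:Gprop} gives
\begin{equation}\label{eq:U0bounds}
\tfrac\pi8\|y\|\le U_0(x,y)\le\|x\|+\tfrac\pi8\|y\|.
\end{equation}
An admissible $a$ need not dominate any fixed multiple of $|x|$. The key point is
that the optimal one does.

\begin{lemma}\label{lem:min}
The infimum in \eqref{eq:U0} is attained at $a=c^{-1}|cxc|c^{-1}$ for some positive
$c\in\cS$ with $\frac12\le c^2\le1$. This $a$ satisfies $a\ge|x|/\sqrt2$.
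\end{lemma}

\begin{proof}
The function $f(a'):=\tr a'+\frac14G(a',y)$ is convex and Lipschitz on $\cS$. Let
$\mathcal C$ be the convex set of admissible elements. Separating the strict
epigraph of $f$ from $\mathcal C\times\{U_0(x,y)\}$, we find $W\in\cS$ and an affine
function $\ell(a')=\tr(Wa')+\ell(0)$ with $\ell\le f$ on $\cS$ and
$\ell\ge U_0(x,y)$ on $\mathcal C$. For $b\ge0$ and $t>0$ we have
$f(tb)\le f(0)+t\tr b$ and $f(-tb)\le f(0)-\frac t2\tr b$. Letting $t\to\infty$ shows
that $\frac12\le W\le1$.

Put $c:=W^{1/2}$, $z:=cxc$, $e:=\one_{[0,\infty)}(z)$ and
$a:=c^{-1}|z|c^{-1}\in\mathcal C$. For $a'\in\mathcal C$ the operators
$P_\pm:=ca'c\pm z$ are positive, and
\[
c(a'-a)c=P_+(1-e)+P_-e .
\]
Taking traces, $\ell(a')-\ell(a)=\tr(P_+(1-e))+\tr(P_-e)$, and both terms are
nonnegative. Thus $U_0(x,y)\le\ell(a)\le\ell(a')\le f(a')$. Along a minimizing
sequence for $f$ both terms therefore tend to zero, while $\tr P_\pm$ stay bounded.
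By the Cauchy--Schwarz inequality, $\|P_-e\|^2\le\tr(P_-)\tr(P_-e)\to0$, and likewise
$\|P_+(1-e)\|\to0$. So the sequence converges to $a$, and $a$ is a minimizer.

Squaring $cac=|cxc|$ gives $aWa=xWx$. Hence $a^2\ge aWa\ge x^2/2$, and the last
claim follows from the operator monotonicity of the square root.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:U}]
{\em Step 1. For invertible $x\in\cS$ and all $y,h,k\in\cS$,}
\begin{equation}\label{eq:step1}
\delta U_0\bigl((x,y);(h,k)\bigr)\le10\bigl(B(|x|,h)+B(|x|,k)\bigr).
\end{equation}
Take $a$ and $c$ from Lemma \ref{lem:min}, and put $z:=cxc$ and $w:=chc$. As $z$ is
invertible, $\Gamma:=\int_0^\infty e^{-t|z|}we^{-t|z|}\ud t$ belongs to $\cS$ and
solves $|z|\Gamma+\Gamma|z|=w$. Define
\[
g_0:=z\Gamma+\Gamma z,\qquad b_0:=2\Gamma|z|\Gamma,\qquad
g:=c^{-1}g_0c^{-1},\qquad b:=c^{-1}b_0c^{-1}.
\]
Let $\theta,\eta\in\{-1,1\}$ and $P:=|z|+\eta z$. Since $0\le P\le2|z|$,
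\begin{align*}
(|z|+b_0+\theta g_0)+\eta(z+\theta w)&=P+\theta\eta(P\Gamma+\Gamma P)+b_0\\
&\ge(1+\theta\eta\Gamma)P(1+\theta\eta\Gamma)\ge0 .
\end{align*}
So $a+b+\theta g$ is admissible for $x+\theta h$. As $b\ge0$ and $G$ is nonincreasing
in its first variable,
\begin{equation}\label{eq:competitor}
\delta U_0\bigl((x,y);(h,k)\bigr)\le\tr b+\tfrac14\delta G\bigl((a,y);(g,k)\bigr).
\end{equation}

Let $m$ be the joint spectral measure, at the vector $\Gamma\in L^2(\cA)$, of left and
right multiplication by $z$. (For matrices,
$m=\sum_{i,j}|\Gamma_{ij}|^2\delta_{(z_i,z_j)}$ in an eigenbasis of $z$.) Put
\[
\psi(s,t):=\int_0^\infty\frac{\dd\lambda}{(|s|+\lambda)(|t|+\lambda)}
\ge\frac2{|s|+|t|}.
\]
By Lemma \ref{lem:shift},
\begin{gather*}
B(|z|,g_0)=\int(s+t)^2\psi\ud m\le\int(|s|+|t|)^2\psi\ud m=B(|z|,w),\\
\tr b_0=\int(|s|+|t|)\ud m\le\tfrac12B(|z|,w).
\end{gather*}
Since $\frac12\le c^2\le1$, \eqref{eq:Bprop} gives $B(|z|,w)\le B(a,h)$, and then
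$B(a,g)\le2B(a,h)$ and $\tr b\le B(a,h)$. By Lemma \ref{lem:G}, the right-hand side of
\eqref{eq:competitor} is at most $7B(a,h)+B(a,k)$. Now \eqref{eq:step1} follows from
$a\ge|x|/\sqrt2$ and $7\sqrt2<10$.

\smallskip
{\em Step 2. From $B$ to $K$.} Let $x\in\cS$ be arbitrary, let
$S:=2\one_{[0,\infty)}(x)-1$, and let $\eps>0$. Put
\[
b_1:=\eps+\sum_{\theta=\pm1}\bigl((3|x|+\theta h)_-+(3|x|+\theta k)_-\bigr),\qquad
b_2:=b_1+Sb_1S .
\]
Then $b_2$ commutes with $S$. Hence $x':=S(|x|+b_2/3)$ is self-adjoint and
invertible, with $|x'|=|x|+b_2/3$. By Lemma \ref{lem:curv},
\[
\|x'-x\|=\tfrac23\tr b_1\le\tfrac43\bigl(D(x,h)+D(x,k)\bigr)+\eps\tr1 .
\]
By construction $3|x'|\ge\pm h$, so $J(3|x'|,uh)=0$ for $0\le u\le1$. For $u>1$ we
have $J(3|x'|,uh)\le J(3|x|,uh)\le2D(x,uh)$. Therefore
$B(|x'|,h)=3B(3|x'|,h)\le6K(x,h)$, and the same holds for $k$. By
\eqref{eq:U0bounds}, replacing $x$ by $x'$ changes $\delta U_0$ by at most
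$2\|x'-x\|$. Applying \eqref{eq:step1} to $x'$ and letting $\eps\to0$, we obtain
\[
\delta U_0\bigl((x,y);(h,k)\bigr)\le63\bigl(K(x,h)+K(x,k)\bigr).
\]
So $3U_0$ has the required properties on $\cS\times\cS$.

\smallskip
{\em Step 3. General preduals.} A finite-dimensional subspace $E\subset V$ lies in the
predual of a $\sigma$-finite corner of the algebra. By Haagerup's reduction theorem
\cite[Sections 2 and 3]{HJX}, such a predual embeds isometrically into the closure
of an increasing union of spaces $L^1(\cA)$ with finite traces. Further, $\cA$ is
dense in $L^1(\cA)$, and
$v\mapsto\frac12\bigl(\begin{smallmatrix}0&v\\v^*&0\end{smallmatrix}\bigr)$ is a
real-linear isometry into the self-adjoint part of $M_2(\cA)$. So for each $\eps>0$
there is a linear map $\iota$ from $E$ into some $\cS$ with
$|\|\iota v\|-\|v\||\le\eps\|v\|$. Then
$|K(\iota x,\iota h)-K(x,h)|\le2\eps(\|x\|+\|h\|)$. Define $U(x,y)$ as the limit of
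$3U_0(\iota x,\iota y)$ along an ultrafilter on the pairs $(E,\eps)$ for which
$E\uparrow V$ and $\eps\downarrow0$. All the properties pass to the limit.
\end{proof}

\section{Good-$\lambda$ inequalities}

We first apply $U$ to processes with finitely many jumps. Heavy tails play no
role yet.

\begin{lemma}\label{lem:basic}
Let $V$ be the predual of a von Neumann algebra. Let $X$ and $Y$ be $V$-valued
processes which are the sums of their jumps and have the same symmetric
compensator $\nu$, with $\E\int(1+\|x\|)\ud\nu<\infty$. Then
\[
\E\|X_\infty\|=\E\int D(X_{t-},x)\,\nu(\dd t,\dd x),\qquad
\E\|Y_\infty\|\le800\,\E\int K(X_{t-},x)\,\nu(\dd t,\dd x).
\]
\end{lemma}

\begin{proof}
Summing over the jumps gives
$\E\|X_\infty\|=\E\int(\|X_{t-}+x\|-\|X_{t-}\|)\ud\nu$, and the identity follows from
the symmetry of $\nu$.

Let $Z=(X,Y)$ and $\eps>0$. On a separable subspace containing the range of $Z$, the
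seminorm $U$ is the supremum of a sequence of linear functionals. Let $\xi_z$ be
the first of them with $\xi_z(z)\ge U(z)-\eps$. Then
$U(z-w)\ge U(z)-\eps-\xi_z(w)$. For $z=(x,y)$ and $w=(h,k)$, \eqref{eq:U} gives
\begin{align*}
U(z+w)-U(z)&=2\delta U(z;w)+U(z)-U(z-w)\\
&\le400\bigl(K(x,h)+K(x,k)\bigr)+\xi_z(h,0)+\xi_z(0,k)+\eps .
\end{align*}
Take $z=Z_{t-}$ and $w=\Delta Z_t$, sum over the jumps of $Z$, and take expectations.
Each linear term contributes zero, as $\nu$ is symmetric. The sums of
$K(X_{t-},\Delta X_t)$ and of $K(X_{t-},\Delta Y_t)$ both have expectation
$\E\int K(X_{t-},x)\ud\nu$. The expected number of jumps is finite, so we may let
$\eps\to0$. Finally, $\|Y_\infty\|\le U(Z_\infty)$.
\end{proof}

Condition \eqref{eq:heavy} with $q=2$ allows us to return from $K$ to $D$.

\begin{theorem}\label{thm:goodlambda}
Let $M$ and $N$ be $V$-valued tangent $(q,\Lambda)$-heavy-tailed processes. Assume
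that either $q=2$ and $V$ is the predual of a von Neumann algebra, or $q=1$ and
$V$ is any Banach space. Then, with $c=10^{-5}$,
\begin{equation}\label{eq:goodlambda}
\P(N^*>r+t)\le2e^{-ct/(\Lambda s)}\,\P(N^*>r)+2\,\P(M^*>s),\qquad r\ge0,\ s,t>0 .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:goodlambda} is preserved when $M^*$ and $N^*$ converge in
probability: use it at $(r+\eps,s+\eps,t)$, pass to the limit, and let $\eps\to0$.
It is also preserved when the time horizon increases to infinity. We may therefore
replace $M$ and $N$ by $M^n$ and $N^n$ from \eqref{eq:Mn}, stopped at a fixed time
and after a fixed number of jumps of the pair. So assume that $M$ and $N$ are sums of
boundedly many jumps, and let $\nu$ be their compensator.

Put $R:=2s$ and $\tau:=\inf\{v:\|M_v\|>s\}$. Let $X$ and $Y$ be the running sums of
those jumps of $M$ and $N$, respectively, which occur in $[0,\tau]$ and have norm
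at most $R$. In $[0,\tau]$, a jump of $M$ larger than $R$ can occur only at $\tau$.
Hence $X=M$ on $[0,\tau)$, $\|X\|\le3s$, and
\begin{equation}\label{eq:NneY}
\P(N\not\equiv Y)\le\P(\tau<\infty)+\E\,\nu\bigl([0,\tau]\times\{\|x\|>R\}\bigr)
\le2\,\P(M^*>s).
\end{equation}

We claim that for all stopping times $\sigma\le\sigma'$
\begin{equation}\label{eq:bmo}
\E\|Y_{\sigma'}-Y_\sigma\|\le m\varrho,\qquad\text{where}\quad
m:=11200\Lambda s,\quad\varrho:=\P(\sigma<\infty).
\end{equation}
Let $I:=(\sigma\wedge\tau,\sigma'\wedge\tau]$, $X':=X^{\sigma'}-X^\sigma$ and
$Y':=Y^{\sigma'}-Y^\sigma$. Both $X'$ and $Y'$ have the compensator
$\nu':=\one_I\one_{\|x\|\le R}\,\nu$. Counting the large jumps of $M$ again,
\begin{equation}\label{eq:big}
\E\,\nu\bigl(I\times\{\|x\|>R\}\bigr)\le\varrho .
\end{equation}
The interval $I$ is empty on $\{\sigma=\infty\}$. So for $F$ supported on $I$,
\eqref{eq:heavy} gives
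\begin{equation}\label{eq:heavyI}
\E\int A_qF\ud\nu\le\Lambda\Bigl(\varrho+\E\int F\ud\nu\Bigr).
\end{equation}

If $q=1$, take $F=\one_I\one_{\|x\|>R}$. Then
$\E\|Y'_\infty\|\le\E\int\|x\|\ud\nu'\le R\,\E\int A_1F\ud\nu\le2R\Lambda\varrho$, which
proves \eqref{eq:bmo}.

If $q=2$, take
\[
F(v,x):=\frac{\one_I(v)}{2R}\Bigl(D(X'_{v-},x)\wedge R+R\,\one_{\|x\|>R}\Bigr).
\]
We have $D(z,ux)\le D(z,ux)\wedge R+(u\|x\|-R)_+$, and for $\|x\|\le R$
\[
\int_1^\infty(u\|x\|-R)_+\frac{2\ud u}{u^3}=\frac{\|x\|^2}{R}
=R\,A_2\one_{\|\cdot\|>R}(x).
\]
Hence $K(X'_{v-},x)\le2R\,A_2F(v,x)$ for $v\in I$ and $\|x\|\le R$. By the identity in
Lemma \ref{lem:basic}, $\E\int D(X'_{v-},x)\ud\nu'=\E\|X'_\infty\|\le3R\varrho$.
Together with \eqref{eq:big} this gives $2R\,\E\int F\ud\nu\le5R\varrho$. So
\eqref{eq:heavyI} yields $\E\int K(X'_{v-},x)\ud\nu'\le7R\Lambda\varrho$, and
\eqref{eq:bmo} follows from the inequality in Lemma \ref{lem:basic}.

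We conclude by the usual John--Nirenberg iteration. Let
$\sigma_0:=\inf\{v:\|N_v\|>r\}$ and
$\sigma_{j+1}:=\inf\{v\ge\sigma_j:\|Y_v-Y_{\sigma_j}\|>2m\}$. By \eqref{eq:bmo} and
Markov's inequality, $\P(\sigma_j<\infty)\le2^{-j}\P(N^*>r)$. If $N\equiv Y$ and
$\sigma_j=\infty$, then $N^*\le r+j(2m+R)\le r+3jm$. Take $j=\lfloor t/(3m)\rfloor$ and
use \eqref{eq:NneY}.
\end{proof}

\begin{corollary}\label{cor:moments}
Under the assumptions of Theorem \ref{thm:goodlambda}, for every $p\in(0,\infty)$
the estimate \eqref{eq:tail} holds with $C\lesssim_p\Lambda^p$, and
$\E(N^*)^p\lesssim_p\Lambda^p\,\E(M^*)^p$.
\end{corollary}

\begin{proof}
For \eqref{eq:tail} take $r=0$. For the moments take $r=t$ and $s=\eps t/\Lambda$,
where $2e^{-c/\eps}=2^{-p-1}$. Integrate \eqref{eq:goodlambda} against
$pt^{p-1}\dd t$ over $(0,t_0)$, absorb the first term on the right, and let
$t_0\to\infty$.
\end{proof}

\section{$L^0$ to $L^0$ inequalities for a single noise}

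Fix $p\in(0,\infty)$. We say that {\em $L$ decouples in $V$} (up to time $T$) if
\eqref{eq:tail} holds with one constant $C$ for all pairs $M=\phi\cdot L'$,
$N=\phi\cdot L''$. Here the filtered probability space is arbitrary, each of $L'$
and $L''$ is a L\'evy process with respect to the filtration and has the law of $L$,
and $\phi$ is elementary and $V$-valued. Such $M$ and $N$ are tangent and
conditionally symmetric in the sense of \cite{BY}. The definition is symmetric in
$L'$ and $L''$. It covers independent copies, and also $L''=\theta\cdot L'$ with
$\theta$ predictable and $\{-1,1\}$-valued, because $\theta\cdot L'$ has the same
deterministic characteristics as $L'$ (see \cite[Section II.4]{JS}).

\begin{theorem}\label{thm:noise}
Let $L$ be a nonzero symmetric real-valued L\'evy process, $T\in(0,\infty]$, and
$p\in(0,\infty)$.
\begin{enumerate}[\rm(i)]
\item If $\Lambda_2=\infty$, then $L$ decouples in $V$ if and only if $V$ is UMD.
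\item If $\Lambda_2<\infty=\Lambda_1$, then $L$ decouples in every UMD space and in the
predual of every von Neumann algebra. Every space in which $L$ decouples has
finite cotype.
\item If $\Lambda_1<\infty$, then $L$ decouples in every Banach space.
\end{enumerate}
In particular, $L$ characterizes UMD if and only if it does not decouple in
$\ell^1$, and it decouples in $\ell^1$ if and only if it decouples in the trace class.
\end{theorem}

\begin{proof}
In UMD spaces \eqref{eq:tail} holds by \cite[Theorem 4]{BY}. The other positive
statements follow from Lemma \ref{lem:levy} and Corollary \ref{cor:moments}. Two
necessity statements remain.

\smallskip
{\em Necessity of UMD in {\rm(i)}.} We adapt the exit-time embedding used for
Brownian motion in \cite[Proposition 8]{BY}. Consider Paley--Walsh martingales
\[
f_k=\sum_{j\le k}r_jx_j,\qquad g_k=\sum_{j\le k}r_jv_jx_j,\qquad k\le n,
\]
where $(r_j)$ are independent Rademacher variables, and $x_j\in V$ and
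$v_j\in\{-1,1\}$ are functions of $r_1,\dots,r_{j-1}$. By \cite[Theorem 4 and Remark
5]{BY}, which rest on \cite{Bur81}, $V$ is UMD if \eqref{eq:tail} holds uniformly for
such pairs $(f,g)$. Let $\beta$ be a bound for all $\|x_j\|$.

Given $\eps\in(0,\frac12)$, choose $\rho>0$ with
$\overline\Pi(\rho)+1/T\le\eps H_2(\rho)$. Let $L^\rho$ be $L$ without its jumps of size
larger than $\rho$, and let $\zeta$ be the time of the first such jump. Then $L^\rho$ is
a symmetric L\'evy martingale, independent of $\zeta$, with variance per unit time
\[
w=\rho^2\bigl(H_2(\rho)-\overline\Pi(\rho)\bigr)\ge\tfrac12\rho^2H_2(\rho)>0 .
\]
Put $R:=\rho\eps^{-1/4}$, $\tau_0:=0$, and
$\tau_k:=\inf\{t>\tau_{k-1}:|L^\rho_t-L^\rho_{\tau_{k-1}}|\ge R\}$. The signs of
$L^\rho_{\tau_k}-L^\rho_{\tau_{k-1}}$ are independent Rademacher variables, which we
take as the $r_k$. We have $|L^\rho_{\tau_k}-L^\rho_{\tau_{k-1}}-Rr_k|\le\rho$. Optional
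stopping gives $w\,\E\tau_n\le n(R+\rho)^2\le4nR^2$, so
\[
\P(\tau_n\ge\zeta\wedge T)\le\bigl(\overline\Pi(\rho)+1/T\bigr)\E\tau_n\le8n\sqrt\eps .
\]
Let $\phi:=R^{-1}\one_{[0,T]}\sum_{k\le n}x_k\one_{(\tau_{k-1},\tau_k]}$. Let $\theta$
equal $v_k$ on $(\tau_{k-1},\tau_k]$, $k\le n$, and $1$ elsewhere. Put $M=\phi\cdot L$
and $N=\phi\cdot(\theta\cdot L)$. On $\{\tau_n<\zeta\wedge T\}$, the vectors $M_{\tau_k}$
and $N_{\tau_k}$ are within $n\beta\eps^{1/4}$ of $f_k$ and $g_k$, and
$\|M_t-M_{\tau_{k-1}}\|\le\|x_k\|\le2f^*$ for $\tau_{k-1}\le t<\tau_k$. On this event,
therefore,
\[
M^*\le3f^*+n\beta\eps^{1/4},\qquad N^*\ge g^*-n\beta\eps^{1/4}.
\]
Applying \eqref{eq:tail} with $4s$ in place of $s$ and letting $\eps\to0$, we get
$\P(g^*>t)\le C\bigl((4s/t)^p+\P(f^*>s)\bigr)$. So $V$ is UMD.

\smallskip
{\em Necessity of finite cotype in {\rm(ii)}.} Suppose that $L$ decouples in a space
without finite cotype. By the Maurey--Pisier theorem \cite{MP76}, it then decouples
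in all $\ell^\infty_d$, $d\ge1$, with a common constant $C$. Given $\eps\in(0,1)$, choose
$\rho$ with $H_1(\rho)\ge\eps^{-2}(\overline\Pi(\rho)+1/T)$. The last bracket is positive
because $\Lambda_2<\infty$. With $t_0:=\eps/(\overline\Pi(\rho)+1/T)<T$ we have
\[
t_0H_1(\rho)\ge1/\eps,\qquad t_0H_2(\rho)\le\eps\Lambda_2,\qquad
t_0\overline\Pi(\rho)\le\eps .
\]
Let $L'$ and $L''$ be independent. The sum
$\Sigma:=\sum_{t\le t_0}1\wedge(|\Delta L''_t|/\rho)$ is either a.s.\ infinite, or has
finite mean $t_0H_1(\rho)$ and variance at most its mean. So
$\P(\Sigma>\frac1{2\eps})\ge1-4\eps$. Divide $(0,t_0]$ into $n$ equal intervals $I_k$,
and let $\xi_k$ be the increment of $L''$ over $I_k$. Since
$\liminf_n\sum_k|\xi_k|\ge\rho\Sigma$, we can fix $n$ with
\[
\P\Bigl(\sum_k|\xi_k|>\frac\rho{2\eps}\Bigr)\ge1-5\eps .
\]
For $e\in\{-1,1\}^n$ put $\psi^e:=\sum_ke_k\one_{I_k}$ and
$\tau_e:=\inf\{t:|(\psi^e\cdot L')_t|>\rho\}$. Splitting the jumps at size $\rho$ and
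using Doob's inequality, $\P(\tau_e<\infty)\le t_0H_2(\rho)\le\eps\Lambda_2$.

Consider the $\ell^\infty_{2^n}$-valued integrand $\phi:=(\psi^e\one_{[0,\tau_e]})_e$.
Then $M^*\le\rho+\sup_{t\le t_0}|\Delta L'_t|$, so $\P(M^*>2\rho)\le\eps$. Now let $e$ be
the vector of signs of $(\xi_k)$, which is independent of $L'$. On $\{\tau_e=\infty\}$
the $e$-th coordinate of $N_{t_0}$ equals $\sum_k|\xi_k|$. So \eqref{eq:tail} with
$s=2\rho$ and $t=\rho/(2\eps)$ gives
\[
1-(5+\Lambda_2)\eps\le C\bigl((4\eps)^p+\eps\bigr),
\]
which is false for small $\eps$.
\end{proof}

\begin{remark}
One has $\Lambda_2=\infty$ if and only if there are $t_n,R_n>0$ with $t_n/T\to0$ such
that $L_{t_n}/R_n$ converges weakly to the standard normal law. This is L\'evy's
classical criterion for partial attraction (see \cite{GK54}). Indeed, such
convergence implies $t_n\overline\Pi(R_n)\to0$ and $t_nH_2(R_n)\to1$, so that
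$\Lambda_2=\infty$. Conversely, take $t=R^2/w$ in the proof of {\rm(i)}. Then
$t(\overline\Pi(\rho)+1/T)\le2\sqrt\eps$, while $L^\rho_t/R$ has variance one and its
L\'evy measure is supported in $[-\eps^{1/4},\eps^{1/4}]$.
\end{remark}

\begin{remark}
Theorem \ref{thm:noise} remains true if $L'$ and $L''$ are required to be independent.
To compare an arbitrary pair, use \eqref{eq:tail} twice, through a third independent
copy and the intermediate level $\sqrt{st}$. This gives \eqref{eq:tail} with exponent
$p/2$.
\end{remark}

\begin{remark}
Symmetric $\alpha$-stable processes fall under {\rm(iii)} for $\alpha<1$, under
{\rm(ii)} for $1\le\alpha<2$, and under {\rm(i)} for $\alpha=2$. If $T<\infty$, then by
Karamata's theorem the same division holds for every $L$ without Gaussian part for
which $\overline\Pi$ is regularly varying at $0$ with index $-\alpha$. This covers
symmetric tempered stable processes. If $T=\infty$, every $L$ with finite variance
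falls under {\rm(i)}. The process without moments in \cite[Remark 1]{BY} has
$\overline\Pi(r)=2/\ln(r\vee2)$, so it decouples in every Banach space. We do not have
a geometric description of the full class of spaces in case {\rm(ii)}.
\end{remark}

\section{Moment estimates for stable integrals}

In this section $1<\alpha<2$, and $L$ is symmetric $\alpha$-stable with
$\Pi(\dd y)=\alpha|y|^{-1-\alpha}\ud y$. Let $\cS$ be the self-adjoint part of a von
Neumann algebra with a faithful normal finite trace, normed by $\tr|\cdot|$. For an
$\cS$-valued elementary integrand define, path by path,
\[
[\phi]_\alpha:=\inf_{\substack{a\in\cS,\ a\ge0\\ \tr a=1}}
\Bigl(\int_0^\infty\!\!\int_0^\infty
\tr\bigl|(a+\lambda)^{-\frac12}\phi_t(a+\lambda)^{-\frac12}\bigr|^\alpha
\ud\lambda\ud t\Bigr)^{\frac1\alpha}.
\]
By Lemma \ref{lem:shift} the double integral is nonincreasing and homogeneous in $a$,
so the infimum may be restricted to invertible $a$. It is then an infimum of
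continuous functions of the path in $L^\alpha$, and hence measurable. In the
commutative case $[\phi]_\alpha$ is a multiple of
$\|(\int|\phi_t|^\alpha\dd t)^{1/\alpha}\|_{L^1}$. Integrands which are not
self-adjoint are covered by the $2\times2$ dilation from the proof of Theorem
\ref{thm:U}.

\begin{theorem}\label{thm:stable}
Let $\phi$ be an elementary $V$-valued integrand vanishing after a deterministic time,
and let $M=\phi\cdot L'$ and $N=\phi\cdot L''$ be as in the previous section.
\begin{enumerate}[\rm(i)]
\item If $V$ is the predual of a von Neumann algebra, then
$\E\|N_\infty\|\le\frac{1600}{2-\alpha}\E\|M_\infty\|$. The order of the constant as
$\alpha\uparrow2$ is optimal, already for $V=\mathbb R$.
\item If $\phi$ is $\cS$-valued, then, with constants independent of the algebra,
\[
\E\|M_\infty\|\eqsim_\alpha\E[\phi]_\alpha\qquad\text{and}\qquad
\E(M^*)^p\eqsim_{\alpha,p}\E[\phi]_\alpha^p,\quad0<p<\alpha .
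\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The processes $M^n$ and $N^n$ from \eqref{eq:Mn} satisfy the assumptions of Lemma
\ref{lem:basic}, and their terminal values converge in $L^1$ to $M_\infty$ and
$N_\infty$. In the notation of Remark \ref{rem:stable}, \eqref{eq:trunc} gives
\[
\int_{\|x\|\ge1/n}K(z,x)\,\kappa_t(\dd x)\le
\frac2{2-\alpha}\int_{\|x\|\ge1/n}D(z,x)\,\kappa_t(\dd x),\qquad z\in V.
\]
The inequality now follows from the two statements of Lemma \ref{lem:basic}.

For optimality let $\alpha\ge\frac32$, and work on $[0,1]$ with independent $L'$ and
$L''$. Let $\ell'$ and $\ell''$ be these processes without their jumps of size larger
than $\frac12$. Let $Z=1+Z_-\cdot\ell'$ be the stochastic exponential of $\ell'$. It is
a positive $L^2$-martingale with $Z\le\frac32Z_-$. By stopping, any inequality of the
form in (i) extends to $\phi=Z_-$. For this integrand
\[
\E|M_1|\le\E|Z_1-1|+\int_{|y|>1/2}|y|\,\Pi(\dd y)\lesssim1 .
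\]
On the other hand, scalar decoupling \cite[Theorem 4.1]{Kal17} and the inequalities
of L\'evy and Jensen, applied conditionally on $L'$, give
\[
\E(Z-1)^*\lesssim\E(Z_-\cdot\ell'')^*\le2\E|(Z_-\cdot\ell'')_1|\le2\E|N_1|.
\]
For $\lambda\ge1$, optional stopping yields
$\E Z_1\one_{Z_1>\lambda}\le\frac32\lambda\,\P(Z^*>\lambda)$. Dividing by $\lambda$ and
integrating, we find
\[
\tfrac32\E Z^*\ge\E Z_1\ln Z_1=\int_{|y|\le1/2}\bigl((1+y)\ln(1+y)-y\bigr)\Pi(\dd y)
\gtrsim\frac1{2-\alpha}.
\]
So $\E|N_1|\gtrsim(2-\alpha)^{-1}$ for $\alpha$ close to $2$.

\smallskip
(ii) First let $\phi$ be deterministic. Let $\mu$ be the image of $\dd t\,\Pi(\dd y)$
under $(t,y)\mapsto y\phi_t$, restricted to $\cS\setminus\{0\}$. Then $M_\infty$ has the
law of $X_1$, where $X$ is the symmetric pure-jump L\'evy process with L\'evy measure
$\mu$. For $a\ge0$ put $Q(a):=\int J(a,x)\,\mu(\dd x)$. By Lemma \ref{lem:shift}, $Q(a)$
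is twice the double integral in the definition of $[\phi]_\alpha$. Since
$Q(\theta a)=\theta^{1-\alpha}Q(a)$ for $\theta>0$, optimizing in $\theta$ gives
\[
\inf_{a\ge0}\bigl(\tr a+Q(a)\bigr)\eqsim_\alpha[\phi]_\alpha .
\]
For $a\ge0$ we have $D(a,\cdot)=J(a,\cdot)$. Sum the increments of $U(a,X^n_t)$ over
$t\le1$, and use the symmetry of $\mu$ and \eqref{eq:U} with $h=0$. As $n\to\infty$ we
obtain
\[
\E\|X_1\|\le U(a,0)+200\int K(a,x)\,\mu(\dd x)\le3\tr a+\frac{400}{2-\alpha}\,Q(a).
\]
Conversely, let $a:=3\int_0^1\E|X_t|\ud t$. This operator is bounded, because $X$ is
integrable and lives in a finite-dimensional subspace of $\cS$. Also
$\tr a\le3\E\|X_1\|$. Apply the identity of Lemma \ref{lem:basic} to $X^n$ on $[0,1]$,
and then Fatou's lemma, Lemma \ref{lem:curv}, and the convexity of $J$. This gives
\[
\E\|X_1\|\ge\int\!\!\int_0^1\E D(X_t,x)\ud t\,\mu(\dd x)
\ge\frac12\int\!\!\int_0^1\E J(3|X_t|,x)\ud t\,\mu(\dd x)\ge\frac12Q(a).
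\]
Hence $\E\|M_\infty\|\eqsim_\alpha[\phi]_\alpha$. In any Banach space, the moments of
order less than $\alpha$ of a symmetric $\alpha$-stable vector are equivalent
\cite[Proposition 5.6]{LT91}. Together with L\'evy's maximal inequality this gives
$\E(M^*)^p\eqsim_{\alpha,p}[\phi]_\alpha^p$.

For random $\phi$, take $L''$ independent of $(\phi,L')$ on an extension of the
probability space. The deterministic case applies to $N$ conditionally on $\phi$. Part
(i) and Corollary \ref{cor:moments}, each used in both directions, transfer the two
estimates from $N$ to $M$.
\end{proof}

\end{document}
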